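\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title[The largest mixing advantage of a coherent system]
{The largest mixing advantage of a coherent system falls just short of $\sqrt n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $T$ be the lifetime of a coherent system whose components have independent
non-negative lifetimes $X_1,\ldots,X_n$, and let $M_i$ be the mean lifetime of
the same system built from $n$ independent copies of $X_i$. For parallel
systems, Hamza, Jagers, Sudbury and Tokarev proved that
$\E[T]/\max_iM_i<2$. We show that the supremum of this ratio, over all coherent
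systems with $n$ components and all lifetime distributions, has the exact order
$\sqrt n\,(\log\log n/\log n)^{1/4}$. Over systems with at most $n$ components
and a transitive symmetry group, the supremum is $n^{1/3}$ up to logarithmic
factors. The upper bounds rest on local versions, for reliability functions, of
the inequality between arithmetic and geometric means.
\end{abstract}

\maketitle

\section{Introduction}

Think of a pumping station that delivers water as long as one of certain
combinations of its $n$ pumps is running. The pumps fail independently. Several
manufacturers offer pumps, and each quotes a single figure: the mean lifetime of
the station when all its pumps are of that make. By how much can we beat the
best quotation if we combine different makes?

If the pumps are in series, H\"older's inequality shows that we cannot beat it
at all. If they are in parallel, the answer was found by Hamza, Jagers, Sudbury
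and Tokarev \cite{HJST}. The ratio of the mean lifetime to the best quotation,
which they call the mixing factor, can approach $2-1/n$ but cannot exceed it.
Series and parallel systems are the two extreme coherent systems, and one might
hope that the mixing factor stays bounded for everything in between.

It does not, and in this paper we determine how large it can be. Up to absolute
constants, the largest mixing factor of a coherent system with $n$ independent
components is
$$\sqrt n\left(\frac{\log\log n}{\log n}\right)^{1/4}.$$
Lack of symmetry is not the only cause of this growth. If all positions in the
system are required to be equivalent, the exponent $1/2$ only drops to $1/3$.

Earlier work on this question concerns special structures. Hamza and Sudbury
\cite{HS} give sharp bounds for maxima and minima of bounded variables, and
Tokarev and Borovkov \cite{TB} study the best composition of a parallel system.
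The quotations reappear as the replication test scores of Sekar, Vojnovi\'c and
Yun \cite{SVY}. Following Kleinberg and Raghu \cite{KR}, these authors select
teams by individual scores, and they obtain constant-factor guarantees for
symmetric submodular objectives with an additional diminishing returns property.
For general coherent systems with unlike components there are comparison methods
based on average systems \cite{NSB}, on survival signatures and distortions
\cite{SN}, and on majorization of parameters \cite{Tor}. They use more
information about the components than the quotations. As far as we know, the
only bound on the mixing factor available for all coherent systems was the
immediate one, $n$.

\subsection*{Notations and Assumptions}
A coherent system is a non-decreasing map $\phi:\{0,1\}^n\to\{0,1\}$ that
depends on every coordinate. A set $A$ with $\phi(1_A)=1$ is a path set. The
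system is transitive if the permutations of the components that preserve $\phi$,
its symmetries, form a transitive group. The lifetimes $X_1,\ldots,X_n$ are
always independent and non-negative, with $\bar F_i(t)=\Prob[X_i>t]$. The system
lifetime is $T=\max_A\min_{i\in A}X_i$, the maximum being over path sets.

Let $h(p_1,\ldots,p_n)$ be the probability that $\phi=1$ when the coordinates
are independent with means $p_i$, and let $g(p)=h(p,\ldots,p)$. We write
$$H(t)=\Prob[T>t]=h(\bar F_1(t),\ldots,\bar F_n(t)),\qquad
M_i=\int_0^\infty g(\bar F_i(t))\,dt,$$
and assume that $M_{(n)}=\max_iM_i$ is positive and finite. The mixing factor is
$\E[T]/M_{(n)}$.

The letters $c$ and $C$ denote positive absolute constants that may change from
line to line, and $a\asymp b$ means $ca\le b\le Ca$. We put
$$\lambda=\log n,\qquad \tau_n=\sqrt n\Big(\frac{\log\lambda}{\lambda}\Big)^{1/4},
\qquad\sigma(v)=\frac{e^v}{1+e^v},\qquad\Lambda(v)=\log g(\sigma(v)).$$
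Thus $\Lambda$ is an increasing bijection from $\mathbb R$ onto $(-\infty,0)$,
and $(\log\sigma)'=1-\sigma$.

Two classical facts will be used repeatedly. In each variable $h$ is affine with
non-negative coefficients, so for $q\in(0,1)$,
\begin{equation}\label{scale}
h(p_1,\ldots,p_n)\le g(q)\prod_{i=1}^n\max(1,p_i/q).
\end{equation}
Also, $D(p)=\log g(p)/\log p$ is non-increasing on $(0,1)$ (see
\cite[Chapter 4]{BP} or \cite[Theorem 2.38]{Gri}). Hence
\begin{equation}\label{degree}
g(r)/g(q)\ge(r/q)^{D(q)},\qquad 0<q\le r<1.
\end{equation}
We use without further reference the inequalities of Hoeffding and Bernstein,
and the fact that a binomial variable reaches the integer part of its mean with
probability at least $1/2$.

\section{The Size of the Mixing Factor}

\subsection{The Main Results}

\begin{theorem}\label{Main}
Let $\Theta_n$ be the supremum of the mixing factor over all coherent systems
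with $n$ components and all independent non-negative lifetimes. For $n\ge3$,
$$c\sqrt n\left(\frac{\log\log n}{\log n}\right)^{1/4}\le\Theta_n\le
C\sqrt n\left(\frac{\log\log n}{\log n}\right)^{1/4}.$$
\end{theorem}

The proof also gives the dependence on the number of manufacturers.

\begin{corollary}\label{Types}
Let $n\ge3$ and $k\ge1$. If at most $k$ different distributions are allowed
among $X_1,\ldots,X_n$, the supremum is of order $\min(k,\tau_n)$, uniformly in
$k$ and $n$.
\end{corollary}

\begin{theorem}\label{Trans}
Let $\Theta_n^{\mathrm{tr}}$ be the supremum of the mixing factor over all
transitive coherent systems with at most $n$ components and all independent
non-negative lifetimes. For $n\ge3$,
$$c\,n^{1/3}/\log n\le\Theta_n^{\mathrm{tr}}\le C\,n^{1/3}(\log n)^5.$$
\end{theorem}

The next, elementary, statement describes what can be said without reference to
$n$.

\begin{proposition}\label{Pareto}
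For every coherent system, $\Prob[T>t]\le M_{(n)}/t$. In particular, if all the
$X_i$ are bounded by $b$, then
$$\E[T]\le M_{(n)}\big(1+\log(b/M_{(n)})\big).$$
Conversely, for any $b>1$ and $\varepsilon>0$ there are a coherent system and
lifetimes bounded by $b$ with $M_{(n)}<1+\varepsilon$ and
$\E[T]>1+\log b-\varepsilon$.
\end{proposition}

\begin{remark}
The lower bounds in Theorems \ref{Main} and \ref{Trans} hold even when all
manufacturers quote the same figure. In our examples every $M_i$ is positive,
and multiplying $X_i$ by $M_{(n)}/M_i$ equalises the quotations without
decreasing $T$. The examples contain voting gates, and we do not claim the same
lower bounds for narrower classes such as series-parallel networks.
\end{remark}

\subsection{A Toy Example}
We first prove Proposition \ref{Pareto}, since its example shows in the simplest
way how a large mixing factor arises. By monotonicity,
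\begin{equation}\label{max}
H(t)\le\max_ig(\bar F_i(t)).
\end{equation}
As $tg(\bar F_i(t))\le M_i$, we get $H(t)\le\min(1,M_{(n)}/t)$, and integration
over $[0,b]$ gives the bound on $\E[T]$. Replacing the maximum in \eqref{max} by
a sum over the distinct distributions shows also that $k$ distributions give a
mixing factor of at most $k$.

For the converse, take $t_0=0$ and $1=t_1<\cdots<t_L\le b$, with each $1/t_j$ a
multiple of $2^{-w}$. On $w$ components with states $x_1,\ldots,x_w$ consider
the increasing events
$$A_j=\Big\{\sum_{i=1}^w2^{-i}x_i\ge1-1/t_j\Big\}.$$
They satisfy $A_1\supset\cdots\supset A_L$, and $A_j$ has probability $1/t_j$
when the states are fair coins. Let $p_j=1/2+(L+1-j)\eta$ with $\eta>0$ small.
Add $L$ blocks of $N$ components each, and let $U_j$ be the event that a
proportion at least $p_j-\eta/2$ of block $j$ works. The system works on
$\bigcup_j(A_j\cap U_j)$; irrelevant components, if any, are removed.

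Each of the first $w$ components lives for time $b$ with probability $1/2$, and
each component of block $j$ lives for time $t_j$ with probability $p_j$.
Otherwise the lifetime is $0$. Let $N\to\infty$ and then $\eta\to0$. By the law
of large numbers, $g(1/2)\to0$, $g(p_j)\to1/t_j$, and $H(t)\to1/t_j$ for
$t_{j-1}\le t<t_j$. Therefore
$$M_{(n)}\to1,\qquad\E[T]\to\sum_{j=1}^L(1-t_{j-1}/t_j).$$
For a fine partition of $[1,b]$ the sum is close to $1+\log b$. This proves
Proposition \ref{Pareto}.

If instead the $t_j$ grow rapidly, the sum is close to $L$: each block earns one
unit of mean lifetime on its own time scale. The real question is how many such
scales $n$ components can support.

\subsection{The Proofs}
All the suprema in question lie between $1$ and $n$, so from now on we assume
that $n$ is sufficiently large. We begin with the lower bounds, for which the
following lemma supplies the lifetimes.

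\begin{lemma}\label{stairs}
Suppose that a system has disjoint sets of components $K_1,\ldots,K_L$, and that
there are probabilities $q_1\ge\cdots\ge q_L>0$ and $p_\nu\ge q_\nu$, and times
$t_\nu>0$ with $t_{\nu+1}\ge2t_\nu$, such that
$$\sum_\nu t_\nu g(q_\nu)\le C_0,\qquad t_\nu g(p_\nu)\le C_0,\qquad
t_\nu h_\nu\ge c_0.$$
Here $h_\nu$ is the value of $h$ at the vector equal to $p_\nu$ on $K_\nu$ and
to $q_\nu$ elsewhere. Then, for $1\le k\le L$, a mixing factor of at least
$c_0k/(4C_0)$ is obtained with at most $k+1$ distributions.
\end{lemma}

\begin{proof}
Put $t_0=0$. Let $Q(t)=q_\nu$ on $[t_{\nu-1},t_\nu)$ and $Q(t)=0$ for
$t\ge t_L$. For $\nu\le k$ give the components of $K_\nu$ the survival function
$\max(Q(t),p_\nu1_{t<t_\nu})$, and give all other components the survival
function $Q$. Then $M_{(n)}\le2C_0$. For $\nu\le k$ we have $H\ge c_0/t_\nu$ on
$[t_{\nu-1},t_\nu)$, so $\E[T]\ge c_0k/2$.
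\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{Main} and Corollary
\ref{Types}]
We use the variable $z=u/b$, where $u=\log(1/p)$ and $b=\log(2-p)$. For
$p\le1/4$,
$$\frac{dz}{du}=\frac1b\Big(1-\frac{up}{(2-p)b}\Big)\in[1/2,2],$$
and $z<3$ at $p=1/4$. So there is an inverse function $p(z)\le1/4$ on
$[3,\infty)$, and
\begin{equation}\label{pz}
p(z)\ge e^{-z},\qquad\log\frac{p(z)}{p(z')}\ge\frac{z'-z}2\quad(z'\ge z\ge3).
\end{equation}

\emph{The system.} For a small absolute constant $\varepsilon$, let
$$m=\lfloor\varepsilon\sqrt n(\lambda/\log\lambda)^{1/4}\rfloor,\qquad
\delta=1/\lfloor m/(4\lambda)\rfloor,$$
so that $4\lambda\le m\delta\le5\lambda$. Let $j$ range over the integers for
which $\zeta_j=4j\delta$ lies in $[3,\frac18\log\lambda]$, and put
$r_j=\lfloor\sqrt{\lambda/(2\zeta_j)}\rfloor$. For integers $a$ with
$r_j<a\le2r_j$, define the integers
$$\xi_{ja}=2ar_j/\delta,\qquad\eta_{ja}=\xi_{ja}\zeta_j+a^2.$$
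Since $\xi_{ja}\zeta_j\le2\lambda/\delta\le m/2$ and $a^2\le\lambda$, we have
$\xi_{ja}\le\eta_{ja}\le m$.

Module $(j,a)$ is a series connection of $m-\eta_{ja}$ parallel pairs and
$m-\xi_{ja}+\eta_{ja}$ single components. Writing $f(p)=p^{2m}(2-p)^m$, its
reliability at $p=p(z)$ is
\begin{equation}\label{module}
f_{ja}(p)=p^{2m-\xi_{ja}}(2-p)^{m-\eta_{ja}}
=f(p)\,(2-p)^{2ar_j(z-\zeta_j)/\delta-a^2}.
\end{equation}
The module has at most $3m$ components. At least $m$ of them are single, so
$f_{ja}(p)/p^m$ is non-decreasing. The modules are disjoint, and their number is
$$L=\sum_jr_j\asymp\frac{\sqrt\lambda}{\delta}
\int_3^{(\log\lambda)/8}\frac{d\zeta}{\sqrt\zeta}
\asymp m\sqrt{\frac{\log\lambda}\lambda}\asymp\varepsilon\tau_n.$$
Fix $\varepsilon\le1$ so small that $3mL\le n/2$.

The remaining $N\ge n/2$ components form a common pool. Put
$q_j=p(\zeta_j+3\delta)$, and say that gate $j$ is open if at least
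$\lfloor Nq_j\rfloor$ components of the pool work. Let $\pi_j(p)$ be the
probability of this when each works with probability $p$. The system works if,
for some $(j,a)$, gate $j$ is open and module $(j,a)$ works. It is coherent, and
for every $j$,
$$g(p)\le g_j(p):=\sum_{i\ge j}\sum_{a'}f_{ia'}(p)
+\sum_{i<j}\pi_i(p)\sum_{a'}f_{ia'}(p).$$

\emph{Each module dominates somewhere.} Let $z=\zeta_j+a\delta/r_j$, which lies
in $(\zeta_j+\delta,\zeta_j+2\delta]$, and let $p_{ja}=p(z)$. At this point the
exponent of $2-p$ in the last expression of \eqref{module}, for module $(i,a')$,
behaves as follows.
\begin{enumerate}
\item If $i=j$, it equals $a^2-(a-a')^2$.
\item If $i=j+d$ with $d\ge1$, then $z-\zeta_i\le-2d\delta$, and it is at most
$-d-a'$.
\item If $i=j-d$ with $d\ge1$, then $z-\zeta_i\le6d\delta$, and it is at most
$24r_i^2d\le4\lambda d$.
\end{enumerate}
In the third case $z-(\zeta_i+3\delta)\ge2d\delta$, so \eqref{pz} gives
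$q_i-p_{ja}\ge c\lambda^{-1/8}d\delta$. As $n\delta^2\ge\lambda^{3/2}$,
Hoeffding's inequality yields $\pi_i(p_{ja})\le\exp(-c\lambda^{5/4}d^2)$. The
terms with $i<j$ therefore add up to at most
$$f(p_{ja})\sum_{d\ge1}\lambda\,2^{4\lambda d}e^{-c\lambda^{5/4}d^2}
\le f(p_{ja})\le f_{ja}(p_{ja}).$$
The first two cases are bounded by geometric series, since $2-p_{ja}\ge7/4$.
Thus $g_j(p_{ja})\le Cf_{ja}(p_{ja})$. Moreover $g_j(p)/p^m$ is non-decreasing,
and $(q_j/p_{ja})^m\le e^{-m\delta/2}\le n^{-2}$. With $t_{ja}=1/f_{ja}(p_{ja})$
we obtain
$$t_{ja}\,g(p_{ja})\le C,\qquad t_{ja}\,g(q_j)\le Cn^{-2}.$$

Number the modules $\nu=1,\ldots,L$ lexicographically, attaching to $(j,a)$ the
values $p_{ja}$, $q_j$ and $t_{ja}$. Cases (1) and (2) show that
$f_{\nu+1}(p_\nu)\le f_\nu(p_\nu)$. Consecutive values of $z$ differ by at least
$\delta/\lambda$, so
$$f_{\nu+1}(p_{\nu+1})\le e^{-m\delta/(2\lambda)}f_{\nu+1}(p_\nu)
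\le e^{-2}f_\nu(p_\nu),$$
and $t_{\nu+1}\ge2t_\nu$. Finally $t_\nu h_\nu\ge\pi_j(q_j)\ge1/2$. Lemma
\ref{stairs} applies, with the modules as the sets $K_\nu$, and gives both lower
bounds. (With one distribution the mixing factor is $1$.)
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{Trans}]
We combine voting gates with the tribes of Ben-Or and Linial \cite{BL}. For a
small absolute constant $\varepsilon$, let
$$L=\lfloor\varepsilon n^{1/3}/\lambda\rfloor,\qquad w=\lceil\lambda\rceil,\qquad
k=\lfloor n/(Lw)\rfloor,\qquad\delta=1/(Lw).$$
Take $L$ rows of $N=kw$ components, each row divided into $k$ tribes of size
$w$. For $1\le i\le L+2$ put $p_i=(Lk)^{-1/w}e^{-i\delta}$ and
$t_i=i!\,e^{i^2/L}$. All the $p_i$ tend to $1/e$.

Let $A_j$ be the event that at least $j$ of the $Lk$ tribes are intact, and
$U_j$ the event that some row has at least $\lfloor Np_j\rfloor$ working
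components. The system works on $\bigcup_{j=1}^L(A_j\cap U_j)$. We may permute
the rows, the tribes in a row and the components in a tribe, so the system is
transitive.

Suppose that every component works with probability $p_i$. The number of intact
tribes is binomial with mean $\mu=e^{-i/L}\in[e^{-2},1]$. For $j\le L+2$ we have
$j^2\le Lk$, and hence
$$c\mu^j/j!\le\Prob[A_j]\le\mu^j/j!.$$
Now let $j=i-d$ with $d\ge1$. Given that $j$ specified tribes are intact, the
number of working components in a row is stochastically at most
$Lw+\mathrm{Bin}(N,p_i)$. We have $p_j-p_i\ge d\delta/4$, $Lw=o(N\delta)$ and
$N\delta^2\ge c\lambda/\varepsilon^3$. So if $\varepsilon$ is small enough,
Hoeffding's inequality bounds the conditional probability of $U_j$ by $n^{-2d}$.
Summing over the choice of the tribes,
$$\Prob[A_j\cap U_j]\le n^{-2d}\mu^j/j!\le n^{-d}\mu^i/i!.$$
The events with $j\ge i$ are contained in $A_i$, so $g(p_i)\le2\mu^i/i!=2/t_i$.

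Apply Lemma \ref{stairs} to the rows, with $q_j=p_{j+2}$. Its first two
conditions hold because $\sum_jt_j/t_{j+2}\le1$. Increasing events are
positively correlated under a product measure (Harris \cite{Har}), so
$h_j\ge\frac12\,ce^{-j(j+2)/L}/j!\ge c/t_j$. The mixing factor is thus at least
$cL$.
\end{proof}

We turn to the upper bounds. Call a triple $(v,\ell,N)$, with $v\in\mathbb R$
and $\ell,N>0$, \emph{regular} if there is a $\Gamma\ge1$ such that
\begin{equation}\label{regular}
\Gamma\ge\min\{2N\ell,\ \Lambda(v+2\ell)-\Lambda(v)\},\qquad
\Gamma\big(N\sigma(v)\ell^2+\ell\big)\le\frac1{24}.
\end{equation}
Our main tool is the following result. Its proof, in Section \ref{Comp}, does
not use the present section.

\begin{proposition}\label{AMGM}
Let $(v,\ell,N)$ be regular, let $q=\sigma(v)$, and let $B$ be a set of at most
$N$ components. Call $p\in[0,1]^n$ admissible if $p_i\le\sigma(v+\ell)$ for
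$i\in B$ and $p_i\le q$ for $i\notin B$.

\textup{(a)} There are weights $w_i\ge0$ with
$\sum_iw_i\le C(1+\Lambda(v+\ell)-\Lambda(v))$ such that, for all admissible
$p$,
$$h(p)\le10g(q)+\sum_iw_ig(p_i).$$

\textup{(b)} If $m,\rho\ge1$ and $N\le m\rho^2$, there are weights $w_i\ge0$
with
$$\sum_iw_i\le C\Big(1+\sqrt{\frac{m\ell}{1+|v|}}\Big)$$
such that, for all admissible $p$,
$$h(p)\le10\rho g(q)+\frac{10}m\sum_ig(p_i)
+\min\Big\{10e^{m\ell}g(q),\ \sum_iw_ig(p_i)\Big\}.$$
\end{proposition}

Normalise so that $M_{(n)}=1$. By the cost of a set of times we mean the
integral of $H$ over it. Since $H(t)\le1/t$,
\begin{equation}\label{levels}
\int_{\{a<H\le b\}}H(t)\,dt\le\int_0^{1/a}\min(b,1/t)\,dt=1+\log(b/a).
\end{equation}
Let $m\in[\sqrt n,n^{2/3}]$ be a parameter, and call a time $t$
\emph{favourable} if
$$0<H(t)\le e^{-\lambda^{12}}\qquad\text{and}\qquad
\sum_ig(\bar F_i(t))\le\frac m{40}H(t).$$
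The other times cost at most
\begin{equation}\label{unfav}
1+\lambda^{12}+40n/m\le Cn/m.
\end{equation}
Given $R\in[5,e^{\lambda^{11}}]$, let $E_j$ be the set of favourable $t$ with
$R^{-j-1}<H(t)\le R^{-j}$. We consider only those $j$ for which $E_j$ is
non-empty. For these $mR^{-j}<1/2$, and we define $I_j=[v_j,v_j+\ell_j]$ by
$$g(\sigma(v_j))=R^{-j-3},\qquad g(\sigma(v_j+\ell_j))=mR^{-j}.$$
Finally, let $p_*(t)=\max_i\bar F_i(t)$.

\begin{lemma}\label{windows}
\textup{(i)} The cost of $E_j$ is at most $1+\log R$, and no point belongs to
more than $4+\log m/\log R$ of the intervals $I_j$.

\textup{(ii)} For $t\in E_j$ we have $p_*(t)\in\sigma(I_j)$. There is a set
$B_j$ of at most $mR^3$ components such that $\bar F_i(t)\le\sigma(v_j)$ for all
$i\notin B_j$ and $t\in E_j$.

\textup{(iii)} The function $\log\sigma$ increases by at least $1/m$ over $I_j$.
In particular $\ell_j\ge1/m$.

\textup{(iv)} For favourable $t$ we have $H(t)\ge p_*(t)^{m\lambda}/m$.

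\textup{(v)} Suppose that $R\ge1600$, $\ell\ge\ell_j$ and
$(v_j,\ell,\min(n,mR^3))$ is regular. Then $m\ell>\log R$, and the cost of $E_j$
is at most $C(1+\sqrt{m\ell/(1+|v_j|)})$.
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{levels} and the definition of $I_j$. For
$t\in E_j$, \eqref{max} gives $H(t)\le g(p_*(t))\le mH(t)/40$, so
$p_*(t)\in\sigma(I_j)$. The sets $\{i:\bar F_i(t)>\sigma(v_j)\}$, $t\in E_j$,
have at most $mR^3$ elements each and are nested. Their union is the set $B_j$ in
(ii).

Fix $t\in E_j$ and define $r\in\sigma(I_j)$ by $g(r)=H(t)/e$. Then $r<p_*(t)$,
and at most $m$ of the $\bar F_i(t)$ exceed $r$. So \eqref{scale} gives
$e\le(p_*(t)/r)^m$, which proves (iii). By \eqref{degree},
$$D(r)/m\le\log\big(g(p_*(t))/g(r)\big)\le\lambda.$$
Hence $D(p_*(t))\le m\lambda$, and (iv) follows from $H(t)\ge g(p_*(t))/m$.

For (v), apply Proposition \ref{AMGM}(b) with $B=B_j$ and $\rho=R^{3/2}$. For
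$t\in E_j$ the first two terms of the bound are each at most $H(t)/4$, so
$$H(t)/2\le\min\Big\{10e^{m\ell}R^{-2}H(t),\ \sum_iw_ig(\bar F_i(t))\Big\}.$$
The first entry forces $e^{m\ell}>R$. The integral of the second is at most
$\sum_iw_i$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{Main} and Corollary
\ref{Types}]
Take $m=\sqrt n(\lambda/\log\lambda)^{1/4}$, so that
$$\tau_n=n/m=m\sqrt{\log\lambda/\lambda}\ge m/\lambda.$$
By \eqref{unfav} we need only consider favourable times. We divide them into
three ranges according to $p_*(t)$. In the first two, $j$ runs over the indices
for which $E_j$ contains a time in that range.

\smallskip
(1) \emph{The range $p_*(t)\ge\lambda^{-60}$.} Take $R=n^{1/50}$ and
$V=60\log\lambda$. The intervals $I_j$ have bounded overlap and meet
$[-V,\infty)$.

The function $\log\sigma$ increases by at most $\lambda^{-60}$ on $[V,\infty)$.
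By Lemma \ref{windows}(iii), at most $Cm\lambda^{-60}$ of the intervals lie in
this half-line. At most $CVm\lambda^{-3}$ of the intervals that meet $[-V,V]$
are longer than $\lambda^3/m$. Each $E_j$ costs at most $\lambda$, so these two
groups cost at most $Cm/\lambda$.

The remaining intervals lie in $[-V-1,V+1]$ and have $\ell_j\le\lambda^3/m$. For
$N=mR^3$ we have $2N\ell_j\le2n^{0.06}\lambda^3$, so $(v_j,\ell_j,N)$ is regular
with $\Gamma=n^{0.08}$. By Lemma \ref{windows}(v), $m\ell_j>\lambda/50$, and
$E_j$ costs at most
$$C\sqrt{\frac{m\ell_j}{1+|v_j|}}\le
\frac{Cm}{\sqrt\lambda}\,\frac{\ell_j}{\sqrt{1+|v_j|}}.$$
By bounded overlap, the sum of these costs is at most
$$\frac{Cm}{\sqrt\lambda}\int_{-V-1}^{V+1}\frac{dv}{\sqrt{1+|v|}}
\le Cm\sqrt{\frac{\log\lambda}\lambda}=C\tau_n.$$

\smallskip
(2) \emph{The range $e^{-\lambda^2}\le p_*(t)<\lambda^{-60}$.} Take
$R=e^{\lambda^{11}}$, $\ell=\lambda^{14}/m$ and $\Gamma=\lambda^{29}$. The
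intervals $I_j$ again have bounded overlap, and they meet $[-\lambda^2,0]$. By
Lemma \ref{windows}(iv), $H(t)\ge e^{-2m\lambda^3}$ in this range. Hence
$j\le2m\lambda^{-8}$ and $\Lambda(v_j)\ge-3m\lambda^3$.

At most $C\lambda^2/\ell=Cm\lambda^{-12}$ indices have $\ell_j>\ell$. Next
consider the indices with $\Lambda(v_j+2\ell)-\Lambda(v_j)>\Gamma$, and choose a
maximal disjoint family among their intervals $[v_j,v_j+2\ell]$. As $\Lambda<0$,
this family has at most $3m\lambda^3/\Gamma$ members. Each $v_j$ in question is
within $2\ell$ of the left endpoint of a member. Since $\ell_j\ge1/m$ and the
overlap is bounded, one member accounts for at most $Cm\ell$ indices. So there
are again at most $Cm\lambda^{-12}$ indices. By Lemma \ref{windows}(i), these
two groups cost at most $Cm/\lambda$.

For the other indices, $(v_j,\ell,n)$ is regular, because
$\sigma(v_j)<\lambda^{-60}$ and $n\le m^2$ give
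$$\Gamma\big(n\sigma(v_j)\ell^2+\ell\big)\le\lambda^{-3}+\lambda^{43}/m.$$
By Lemma \ref{windows}(v) each of these $E_j$ costs at most $C\lambda^7$, and
together they cost at most $Cm/\lambda$.

\smallskip
(3) \emph{The range $p_*(t)<e^{-\lambda^2}$.} Let $a_k$ be the number of path
sets of size $k$, and $k_0$ the least size of a path set. For $k_0\le k\le n$
write the number of those containing $i$ as $ka_k\omega_{ik}$. Then
$\omega_{ik}\le1/k$ and $\sum_i\omega_{ik}=1$. A union bound and the inequality
between arithmetic and geometric means give the first of the inequalities
\begin{equation}\label{paths}
h(p)\le\sum_k\sum_i\omega_{ik}a_kp_i^k,\qquad
\sum_ka_kr^k\le2g(r)\quad\Big(r\le\frac1{2n}\Big).
\end{equation}
The second holds because $g(r)\ge(1-r)^n\sum_ka_kr^k$.

Put $p_i=\bar F_i(t)$ and integrate over the present range. The terms with
$k\ge m$ give at most $2n/m$. Each $k\le k_0+2m/\lambda$ gives at most $2$. If
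$k_0+2m/\lambda<k<m$ and $r<e^{-\lambda^2}$, then
$$a_kr^k\le n^me^{-2m\lambda}r^{k_0}\le n^{-m}g(r),$$
so these terms give at most $mn^{-m}\le1$. The total is at most $C\tau_n$.

\smallskip
This proves Theorem \ref{Main}. Together with the observation after \eqref{max},
it also completes the proof of Corollary \ref{Types}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{Trans}]
We may assume that the system has exactly $n$ components. Take $m=n^{2/3}$ and
$R=5$. By \eqref{unfav} it suffices to consider favourable times. Each $E_j$
costs at most $3$, no point lies in more than $\lambda$ of the $I_j$, and
$\Lambda$ increases by $\log(125m)\le\lambda$ over each $I_j$.

By transitivity, $\omega_{ik}=1/n$ in \eqref{paths}. So if $p_*(t)\le1/(2n)$,
then $H(t)\le\frac2n\sum_ig(\bar F_i(t))$ and $t$ is not favourable. For
favourable $t$ we also have $p_*(t)^n\le g(p_*(t))<1/2$, whence
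$p_*(t)<1-1/(2n)$. Thus every $I_j$ meets $[-2\lambda,2\lambda]$, and the
indices with $\ell_j>n^{-1/3}$ cost at most $C\lambda^2n^{1/3}$ in all.

Let $\ell_j\le n^{-1/3}$ and put
$\Gamma_j=\Lambda(v_j+2\ell_j)-\Lambda(v_j)\ge1$. We claim that
\begin{equation}\label{translates}
\int_{E_j}H(t)\,dt\le C\lambda^2m\ell_j^2\Gamma_j.
\end{equation}
Let $N_0=125m$ and $K=\lfloor1/(48N_0\ell_j^2\Gamma_j)\rfloor$. If $K=0$ the
claim follows from the bound $3$ on the cost. Otherwise $(v_j,\ell_j,KN_0)$ is
regular, since $\ell_j\le m\ell_j^2$. Let $B$ have at most $KN_0$ elements. For
$t\in E_j$ we have $10g(\sigma(v_j))\le H(t)/2$. So Proposition \ref{AMGM}(a)
gives weights with sum at most $C\lambda$ such that
\begin{equation}\label{sym}
H(t)/2\le\sum_iw_ig(\bar F_{\gamma(i)}(t)),\qquad t\in E_j,
\end{equation}
for every symmetry $\gamma$ with $\gamma^{-1}(B_j)\subset B$.

If $KN_0\ge n$, we could let $B$ contain all components and average \eqref{sym}
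over $\gamma$. This would give $H(t)\le C\lambda mH(t)/n$, which is false. Hence
$Km\le n$. The numbers $\mu_i=\int_{E_j}g(\bar F_i(t))\,dt$ lie in $[0,1]$ and
have sum at most $3m/40$. Choose symmetries $\gamma_1,\ldots,\gamma_K$
independently and uniformly. For each $i$ the sum $\sum_k\mu_{\gamma_k(i)}$ has
mean at most $1$, so its exponential has mean at most $e^{e-1}$. By Markov's
inequality and a union bound, there is a choice for which all $n$ sums are at
most $2\lambda$. Take $B=\bigcup_k\gamma_k^{-1}(B_j)$, add \eqref{sym} over
$\gamma_1,\ldots,\gamma_K$ and integrate. The result is
$K\int_{E_j}H\le C\lambda^2$, which proves \eqref{translates}.

It remains to sum over $j$. Write $q=\sigma(v_j)$ and $r=\sigma(v_j+\ell_j)$. By
\eqref{degree}, $D(q)(1-r)\ell_j\le\lambda$. As $q\ge1/(3n)$, we have
$\log(1/q)\le2\lambda(1-q)\le3\lambda(1-r)$. Therefore
$$|\Lambda(v_j)|=D(q)\log(1/q)\le3\lambda^2/\ell_j.$$
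Consider the indices with $\ell<\ell_j\le2\ell$. If $x\in[v_j,v_j+2\ell_j]$,
then $I_j\subset[x-4\ell,x+2\ell]$. So no $x$ lies in more than $6\lambda$ of
these doubled intervals, and $\sum_j\Gamma_j\le C\lambda^3/\ell$. By
\eqref{translates}, these indices cost at most $C\lambda^5m\ell$. Summing over
$\ell=2^{-i}n^{-1/3}$, $i\ge1$, gives $C\lambda^5n^{1/3}$.
\end{proof}

\section{Comparison Results}\label{Comp}

The inequality between arithmetic and geometric means applies term by term to a
polynomial with positive coefficients. A reliability function is not usually of
this kind. We first show that, in the range described by \eqref{regular}, it can
be compared with such a polynomial in the odds of the components. We then deduce
Proposition \ref{AMGM}.

Throughout this section $(v,\ell,N)$ is regular, $q=\sigma(v)$ and $|B|\le N$.
In particular $\ell\le1/24$. For $\theta\in[0,\infty)^B$, let $p^\theta$ be the
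vector with coordinates $\sigma(v+\theta_i)$ on $B$ and $q$ elsewhere. We write
$\theta(A)=\sum_{i\in A}\theta_i$.

\begin{proposition}\label{coupling}
There are a random set $S\subset B$ and an event $G$ such that, for all
$\theta\in[0,\ell]^B$, $u\in[0,\ell]$ and $A\subset B$,
\begin{gather}
h(p^\theta)\le g(q)\big(1+e\,\E[e^{\theta(S)};G]\big),\label{c1}\\
g(q)\,\E[e^{u|S|};G]\le e\,g(\sigma(v+u)),\label{c2}\\
\Prob[S=A]\le\min\{q^{|A|}/g(q),\ (1-q)^{|A|}\}.\label{c3}
\end{gather}
\end{proposition}

\begin{proof}
Let $P_q$ be the law of $n$ independent states with mean $q$. By Harris's
inequality, $P_q(\,\cdot\mid\phi=1)$ gives every increasing event at least the
probability that $P_q$ gives it. By Strassen's theorem \cite{Str} there are
therefore random vectors $y\le x$, where $y$ has law $P_q$ and $x$ has law
$P_q(\,\cdot\mid\phi=1)$. Put
$$S=\{i\in B:x_i=1,\ y_i=0\}.$$
If $S=A$, then $x=1$ and $y=0$ on $A$. This gives \eqref{c3}.

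The product law with means $p^\theta$ has, with respect to $P_q$, the density
$$Z_\theta(y)=\exp\sum_{i\in B}\big(\theta_i(y_i-q)-\psi(\theta_i)\big),\qquad
\psi(u)=\log(1-q+qe^u)-qu.$$
Here $0\le\psi(u)\le qu^2$ for $0\le u\le1$. Hence
\begin{equation}\label{identity}
h(p^\theta)/g(q)=\E[Z_\theta(x)]=\E[e^{\theta(S)}Z_\theta(y)].
\end{equation}
Let $G=\{\ell\sum_{i\in B}(y_i-q)\ge-1/2\}$. If all the $\theta_i$ equal $u$,
then $Z_\theta(y)\ge1/e$ on $G$ and $h(p^\theta)\le g(\sigma(v+u))$. This proves
\eqref{c2}.

For general $\theta$, let $G_\theta=\{\sum_{i\in B}\theta_i(y_i-q)\le1/2\}$. On
this event $Z_\theta(y)\le e$. By Bernstein's inequality and \eqref{regular},
each of $G$ and $G_\theta$ fails with probability at most
$$\exp\Big(-\frac1{8(Nq\ell^2+\ell)}\Big)\le e^{-3\Gamma}.$$
By \eqref{scale} and by monotonicity, $\log(h(p^{2\theta})/g(q))$ is at most
each entry of the minimum in \eqref{regular}. Since
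$Z_\theta^2\le e^{4Nq\ell^2}Z_{2\theta}$, it follows that
$\E[Z_\theta(x)^2]\le e^{\Gamma+1/6}$. By the Cauchy--Schwarz inequality, the
complement of $G\cap G_\theta$ contributes at most
$(2e^{1/6-2\Gamma})^{1/2}\le1$ to \eqref{identity}. This proves \eqref{c1}.
\end{proof}

The total weight in Proposition \ref{AMGM} will be a sum of maximised
likelihoods, a quantity known in universal coding as a Shtarkov sum \cite{Sht}.
We estimate it by the usual polygonal approximation of a convex function.

\begin{lemma}\label{shtarkov}
Let $\alpha_s\ge0$, not all zero, be indexed by integers in an interval of
length $W$, and let $F(u)=\sum_s\alpha_se^{su}$. Then
$$\sum_s\max_{0\le u\le\ell}\frac{\alpha_se^{su}}{F(u)}\le2e(1+\sqrt{W\ell}).$$
\end{lemma}

\begin{proof}
The function $\log F$ is convex, and its derivative varies by at most $W$. Let
$k=1+\lfloor\sqrt{W\ell}\rfloor$. Using at most $2k$ points, including $0$ and
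$\ell$, cut $[0,\ell]$ into intervals of length at most $\ell/k$ on which the
derivative varies by at most $W/k$. On each interval $\log F$ is within
$W\ell/k^2\le1$ of its chord. So each maximum is at most $e$ times the maximum
over the cutting points. At each cutting point the ratios add up to $1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{AMGM}]
Take $S$ and $G$ from Proposition \ref{coupling}, and put
$$\alpha_s=\Prob[|S|=s,\,G],\qquad
\beta_s=\max_{0\le u\le\ell}\frac{\alpha_se^{su}g(q)}{g(\sigma(v+u))}.$$
For a set $J$ of positive integers let
$$w_i(J)=\sum_{s\in J,\ \alpha_s>0}\frac{\beta_s}s\,
\Prob\big[i\in S\bigm||S|=s,\,G\big],\qquad\text{so that}\quad
\sum_iw_i(J)=\sum_{s\in J}\beta_s.$$
These weights do not depend on $p$.

Given an admissible $p$, define $\theta\in[0,\ell]^B$ by
$\sigma(v+\theta_i)=\max(p_i,q)$, and let $B^+=\{i:p_i>q\}$. Then
$h(p)\le h(p^\theta)$. For $A\subset B$ with $|A|=s\ge1$, the inequality between
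arithmetic and geometric means gives
\begin{equation}\label{term}
e^{\theta(A)}\le\frac1s\sum_{i\in A}e^{s\theta_i}
\le1+\frac1s\sum_{i\in A\cap B^+}e^{s\theta_i}.
\end{equation}
For $i\in B^+$ we have $\alpha_se^{s\theta_i}g(q)\le\beta_sg(p_i)$. Consequently
\begin{equation}\label{sizes}
g(q)\,\E\big[e^{\theta(S)};\,G,\,|S|\in J\big]\le g(q)+\sum_iw_i(J)g(p_i).
\end{equation}

\smallskip
(a) Let $J$ contain all positive integers. By \eqref{c1} and \eqref{sizes}, the
required inequality holds with $w_i=ew_i(J)$. Cut $[0,\ell]$ into at most
$1+\Lambda(v+\ell)-\Lambda(v)$ intervals on which $\Lambda(v+u)$ increases by at
most $1$. On each of them, the ratio defining $\beta_s$ is at most $e$ times its
value at the right endpoint. By \eqref{c2}, these values have sum at most $e$.
Hence $\sum_s\beta_s\le e^2(1+\Lambda(v+\ell)-\Lambda(v))$.

\smallskip
(b) Put
$$Y_s=\rho+\frac1m\sum_{i\in B^+}e^{s\theta_i},$$
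and call $A\subset B$ \emph{exceptional} if $e^{\theta(A)}>Y_{|A|}$. By
\eqref{c1} and \eqref{c2},
\begin{equation}\label{split}
h(p)\le(1+e\rho)g(q)+\frac{e^2}m\sum_ig(p_i)
+e\,g(q)\,\E[e^{\theta(S)};\,G,\,S\text{ exceptional}].
\end{equation}
By \eqref{term}, an exceptional set has size $1\le s<m$. So the last expectation
is at most $e^{m\ell}$, which gives the first entry of the minimum.

For the second entry we count exceptional sets. Fix $s$ and let
$z_i=e^{s\theta_i}/Y_s$. A set $A$ of size $s$ is exceptional precisely when
$\prod_{i\in A}z_i>1$. We have $\sum_{i\in B^+}z_i\le m$, and $z_i\le1/\rho$ on
$B\setminus B^+$. Since $1+z^2\le e^z$ for $z\ge0$, the number of exceptional
sets of size $s$ is at most
$$\prod_{i\in B}(1+z_i^2)\le\exp(m+N/\rho^2)\le e^{2m}.$$
Let $\kappa=-\log\min(q,1-q)=\log(1+e^{|v|})$, so that $\kappa\ge(1+|v|)/2$. Put
$s_0=D(q)$ if $v\le0$, and $s_0=0$ if $v>0$. By \eqref{c3},
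$$\Prob[S=A]\le e^{-\kappa(|A|-s_0)}.$$
Exceptional sets of size at least $s_0+4m/\kappa$ therefore contribute at most
$me^{2m}e^{-4m}e^{m\ell}\le1$ to the expectation in \eqref{split}. The others
have their sizes in
$$J=\{s:1\le s<\min(m,\ s_0+4m/\kappa)\},$$
which does not depend on $p$. By \eqref{sizes} and \eqref{split}, the second
entry of the minimum is valid with $w_i=ew_i(J)$.

It remains to bound $\sum_{s\in J}\beta_s$. Let $s_1=(1-\sigma(v+\ell))s_0$. By
\eqref{degree} and $(\log\sigma)'=1-\sigma$,
$$g(\sigma(v+u))\ge g(q)e^{s_1u},\qquad0\le u\le\ell.$$
So $\beta_s\le\alpha_s$ for $s\le s_1$, and these terms have sum at most $1$. If
$J$ contains a larger $s$, then $s_1<m$, and for $v\le0$,
$$s_0-s_1=e^{v+\ell}s_1\le3qm\le3m/\kappa.$$
For $v>0$ we have $s_0=s_1=0$. In both cases the elements of $J$ above $s_1$ lie
in an interval of length $7m/\kappa$. Form $F$ as in Lemma \ref{shtarkov} from
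their $\alpha_s$, assuming that these are not all zero. By \eqref{c2},
$\beta_s\le e\max_u\alpha_se^{su}/F(u)$ for these $s$. The lemma now gives
$$\sum_{s\in J}\beta_s\le1+2e^2\big(1+\sqrt{7m\ell/\kappa}\big)
\le C\Big(1+\sqrt{\frac{m\ell}{1+|v|}}\Big).\qedhere$$
\end{proof}

\end{document}
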